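# A pointwise proof and a correction of a multiplier rule for convex continuous-time optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of an integral functional over $L_\infty$ under pointwise constraints $g(t,x(t))\ge 0$. The data are convex in $x$, measurable in $t$ and bounded on bounded sets. Vicanović and Marinković stated that a regularity condition and a Slater condition yield essentially bounded multipliers at a global maximizer. An example with affine data shows that this is false as stated. We give a short proof that their three optimality conditions hold with a measurable multiplier, without either condition. We also determine exactly when the multiplier can be chosen essentially bounded.

*Keywords:* Continuous-time programming, optimality conditions, Farkas' lemma, measurable selection.

*2010 Mathematics Subject Classification:* 90C30, 90C46.

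## 1. Introduction

The subject of this paper is the problem

$$\text{(P)}\qquad \begin{aligned}&\text{maximize}\quad J(x(\cdot))=\int_0^T f(t,x(t))\,dt\\ &\text{subject to}\quad g(t,x(t))\ge0\ \text{ a.e. in }[0,T],\quad x(\cdot)\in L_\infty([0,T],\mathbb R^n).\end{aligned}$$

Here $f$ and the components $g_1,\dots,g_m$ of $g$ are real-valued, convex in $x$, measurable in $t$, and bounded on bounded sets.

Continuous-time programming goes back to Bellman [3]. Much of its recent multiplier theory rests on the theorem of the alternative of Arutyunov, Zhukovskiy and Marinković [2]. For smooth problems, do Monte and de Oliveira obtained essentially bounded multipliers under a full rank condition [5] and under a Mangasarian–Fromovitz condition [6]. Asymptotic conditions that need no constraint qualification appear in [7], and a corresponding constraint qualification in [10].

The nonsmooth problem (P) was treated by Vicanović and Marinković [13]. Their main result, Theorem 3.4, assumes that a linearized system is regular and that $g(t,z(t))>0$ a.e. for some function $z$. It asserts that a global maximizer has a multiplier in $L_\infty$ which is nonnegative, satisfies complementary slackness, and makes the maximizer a pointwise minimizer of the Lagrangian.

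**That statement is false, so it cannot be proved at its printed strength.** Example 3.5 below satisfies all its hypotheses, and its only multiplier is $(1/t,0)$. We prove the following instead, for any global maximizer of (P).

- All three conditions hold with a measurable multiplier, without regularity or a Slater condition (Theorem 3.3). Example 3.5 shows that the hypotheses of [13] give no integrability beyond this.
- A multiplier in $L_\infty$ exists if and only if one explicit inequality holds (Theorem 3.6). In particular, the full conclusion of [13] holds if regularity is required of the pointwise linearized system formed by the objective and the active constraints alone (Corollary 3.7).

The proof of Theorem 3.3 fixes $t$, applies Farkas' lemma in $\mathbb R^n$, and selects the result measurably. It needs neither the theorem of [2] nor measurable subgradients.

The ingredients are classical. Passing from integral to pointwise optimality is the interchange principle [11, Theorem 14.60]. That convex constraints $g_i\ge0$ need no further qualification is due, for differentiable finite-dimensional problems, to Arrow, Hurwicz and Uzawa [1]; see also [9]. The selection argument is that of Kuratowski and Ryll-Nardzewski [8]. Multiplying a constraint by a vanishing factor is a known way to make a multiplier blow up, used for instance in [12]. The point of our example is that the regularity condition of [13] does not exclude this.

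Section 2 fixes notation and supplies the tools. Section 3 contains the multiplier rule, the counterexample, and the results on boundedness.

## 2. Preliminaries

### 2.1. Notation

Norms on $\mathbb R^k$ are Euclidean, a prime denotes transposition, and vector inequalities are componentwise. Measurability refers to Lebesgue measure. We write $\partial_x$ for the convex subdifferential in $x$. A finite convex function on $\mathbb R^n$ is continuous and has a subgradient at every point.

A *Carathéodory function* $\psi(t,v)$ is measurable in $t$ and continuous in $v$. For such a function, $\psi(\cdot,v(\cdot))$ is measurable whenever $v(\cdot)$ is.

### 2.2. Auxiliary results

We quote two finite-dimensional facts. The second is needed only for boundedness.

**Farkas' lemma** [9]. *Let $p$ and finitely many $q_i$ be vectors in $\mathbb R^n$. If $\langle p,h\rangle\le0$ for every $h$ with $\langle q_i,h\rangle\ge0$ for all $i$, then $p+\sum_iu_iq_i=0$ for some $u_i\ge0$.*

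**Fan–Glicksberg–Hoffman theorem** [4]. *If the maximum of finitely many convex functions $\mathbb R^n\to\mathbb R$ is nonnegative everywhere, then so is some convex combination of them.*

The following selection lemma is standard. We include its proof, which also gives a norm estimate.

**Lemma 2.1.** *Let $\psi_1,\psi_2,\dots$ be finitely or countably many Carathéodory functions on $[0,T]\times\mathbb R^k$, and put*
$$Z(t)=\{v:\psi_j(t,v)\ge0\text{ for all }j\}.$$
*Then $D=\{t:Z(t)\neq\emptyset\}$ is measurable, and there is a measurable $v:D\to\mathbb R^k$ with*
$$v(t)\in Z(t),\qquad \|v(t)\|\le\operatorname{dist}(0,Z(t))+1 .$$

**Proof.** The closed set $Z(t)$ is the zero set of $\psi(t,\cdot)$, where
$$\psi=\sum_j2^{-j}\min\{1,\max\{0,-\psi_j\}\}$$
is a Carathéodory function. A closed cube $Q$ meets $Z(t)$ exactly when the infimum of $\psi(t,\cdot)$ over the rational points of $Q$ is zero. Hence $\{t:Q\cap Z(t)\ne\emptyset\}$ is measurable.

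Tile $\mathbb R^k$ by closed cubes of diameter $1$, listed in order of nondecreasing distance from the origin. Taking the union over these cubes shows that $D$ is measurable. For $t\in D$, let $Q_0(t)$ be the first cube that meets $Z(t)$. Let $Q_{r+1}(t)$ be the first, in a fixed order, of the $2^k$ half-size subcubes of $Q_r(t)$ that meets $Z(t)$. The centres of the $Q_r(t)$ are measurable in $t$ and converge to a point $v(t)\in Z(t)\cap Q_0(t)$. The estimate follows from $\operatorname{dist}(0,Q_0(t))\le\operatorname{dist}(0,Z(t))$. $\square$

## 3. Optimality conditions

Throughout this section we keep the standing assumptions of [13]:

- **(H1)** $f(t,\cdot)$ and all $g_i(t,\cdot)$ are convex on $\mathbb R^n$ for a.e. $t$;
- **(H2)** $f(\cdot,x)$ and all $g_i(\cdot,x)$ are measurable for every $x$;
- **(H3)** for each $r\ge0$ there is $L(r)$ such that, for a.e. $t$, we have $|f(t,x)|\le L(r)$ and $|g_i(t,x)|\le L(r)$ for all $i$ whenever $\|x\|\le r$.

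After a change on a null set of $t$, (H1) holds for all $t$, so the data are Carathéodory functions. By (H3), $J$ is finite on $L_\infty$.

Let $\hat x(\cdot)$ be a *global maximizer* of (P), that is, a feasible function at which $J$ is largest. Its set of active constraints at time $t$ is
$$A(t)=\{i:g_i(t,\hat x(t))=0\}.$$

**Definition 3.1.** Let $M(t)$ be the set of $u\in\mathbb R^m$ such that

1. $u\ge0$;
2. $u'g(t,\hat x(t))=0$;
3. $f(t,x)+u'g(t,x)\ge f(t,\hat x(t))+u'g(t,\hat x(t))$ for all $x\in\mathbb R^n$.

A *multiplier* is a measurable function $\hat u:[0,T]\to\mathbb R^m$ with $\hat u(t)\in M(t)$ a.e.

These are the three conditions of [13, Theorem 3.4]. There the third is written for each $x(\cdot)\in L_\infty$ and a.e. $t$. The two forms are equivalent, because by continuity it suffices to test the countably many rational constants $x$.

**Lemma 3.2.** *For a.e. $t$, the point $\hat x(t)$ maximizes $f(t,\cdot)$ on $\{x:g(t,x)\ge0\}$.*

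**Proof.** Otherwise, for some integer $j\ge1$, the set $D$ of those $t$ for which
$$Z(t)=\{x:\ g(t,x)\ge0,\ f(t,x)\ge f(t,\hat x(t))+1/j\}$$
is nonempty is not a null set. By Lemma 2.1, $D$ is measurable and there is a measurable $y(t)\in Z(t)$ on $D$. This function is bounded on some $E\subset D$ of positive measure. Replacing $\hat x$ by $y$ on $E$ gives a feasible function and increases $J$ by at least $\operatorname{meas}(E)/j$, a contradiction. $\square$

**Theorem 3.3.** *Assume (H1)–(H3), and let $\hat x(\cdot)$ be a global maximizer of (P). Then there is a multiplier $\hat u$, and it can be chosen with*
$$\|\hat u(t)\|\le\operatorname{dist}(0,M(t))+1\quad\text{a.e. in }[0,T].$$

**Proof.** Fix a $t$ at which $\hat x(t)$ is feasible and the conclusion of Lemma 3.2 holds, and drop $t$ from the notation. Take any subgradients $p\in\partial_xf(\hat x)$ and $q_i\in\partial_xg_i(\hat x)$.

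Suppose that $\langle q_i,h\rangle\ge0$ for all $i\in A$. Since $g_i(\hat x)>0$ for $i\notin A$, a small $\varepsilon>0$ gives
$$g_i(\hat x+\varepsilon h)\ge g_i(\hat x)+\varepsilon\langle q_i,h\rangle\ge0\qquad(i=1,\dots,m).$$
Therefore $0\ge f(\hat x+\varepsilon h)-f(\hat x)\ge\varepsilon\langle p,h\rangle$. We have shown that
$$\langle q_i,h\rangle\ge0\ \text{ for all }i\in A\quad\Longrightarrow\quad\langle p,h\rangle\le0. \tag{3.1}$$

Farkas' lemma now gives $u\ge0$, with $u_i=0$ for $i\notin A$, such that
$$p+\sum_iu_iq_i=0. \tag{3.2}$$
This $u$ satisfies conditions 1 and 2. The left side of (3.2) is a subgradient of $f+u'g$ at $\hat x$, so condition 3 holds too. Thus $M(t)\ne\emptyset$ for a.e. $t$.

Condition 3 need only be imposed for $x\in\mathbb Q^n$. Hence $M(t)$ is defined by countably many inequalities, each affine in $u$ and measurable in $t$, and Lemma 2.1 provides $\hat u$. $\square$

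Dividing the pair $(1,\hat u(t))$ by $1+\|\hat u(t)\|$ gives a Fritz John form of the theorem. In that form all weights lie in $L_\infty$, and the weight of $f$ is positive a.e.

We next recall the regularity condition of [13]. Choose subgradients $p(t)\in\partial_xf(t,\hat x(t))$ and $q_i(t)\in\partial_xg_i(t,\hat x(t))$, and put $a_0=-p$ and $a_i=-q_i$. The system (S) of [13] is formed from the functions
$$\phi_0(t,x)=\int_0^T\langle a_0(s),x-\hat x(s)\rangle\,ds,$$
$$\phi_i(t,x)=-g_i(t,\hat x(t))+\langle a_i(t),x-\hat x(t)\rangle\qquad(i=1,\dots,m),$$
where $x\in\mathbb R^n$.

**Definition 3.4** ([13, Definition 3.3]). The system is *regular* if there are $\bar x(\cdot)\in L_\infty$, $R\ge0$ and $\alpha>0$ with the following property. For a.e. $t$ and every $x$ with $\|x-\bar x(t)\|\ge R$, some unit vector $e$ satisfies $\langle a_l(t),e\rangle\ge\alpha$ for all indices $l$ that attain $\max_l\phi_l(t,x)$.

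**Example 3.5.** Let $T=1$, $n=1$, $m=2$, and let $w:[0,1]\to(0,1]$ be measurable, for instance $w(t)=t$ for $t>0$. Take
$$f(t,x)=x,\qquad g_1(t,x)=-w(t)x,\qquad g_2(t,x)=1-x .$$
Assumptions (H1)–(H3) hold. Feasibility means $x(t)\le0$ a.e., so $\hat x=0$ is a global maximizer. The Slater condition holds with $z=-1$.

The subgradients are unique, and
$$\phi_0=-x,\qquad\phi_1=w(t)x,\qquad\phi_2=x-1 .$$
The function $\phi_0$ is the same whether or not the integral in its definition is taken. The system is regular with $\bar x=0$, $R=2$ and $\alpha=1/2$:

- For $x\le-2$, only $\phi_0$ attains the maximum, and $e=-1$ works.
- For $x\ge2$, take $e=1$. The function $\phi_0$ does not attain the maximum, and $\phi_2$ has slope $1$. If $\phi_1$ attains the maximum, then $w(t)x\ge x-1\ge x/2$, so its slope is at least $1/2$.

Thus every hypothesis of [13, Theorem 3.4] is satisfied. However, condition 2 forces $\hat u_2=0$. Condition 3 with $x=\pm1$ then gives $\pm(1-w(t)\hat u_1(t))\ge0$. The only multiplier is therefore
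$$\hat u(t)=(1/w(t),\,0).$$
For $w(t)=t$ it is not even integrable, which disproves that theorem. As $w$ varies, $\hat u_1$ runs through all measurable functions with values in $[1,\infty)$.

A uniform Slater condition does not help. Replacing $g_1$ by $\max\{-w(t)x,\,-x-1\}$ leaves the feasible set, the system (S) and the multiplier unchanged, while both constraints are then at least $1$ at $z=-2$.

The example also locates the error in [13]. The theorem of the alternative gives an inequality for each *vector* $x$. Formula (4) of [13] substitutes a *function* $x(\cdot)$, both inside and outside the integral. For $w(t)=t$, the weights $(t,1,0)$ satisfy $t\phi_0+\phi_1=0$. Formula (4) would then read $t\int_0^1x(s)\,ds\le t\,x(t)$, which fails for $x(s)=s$ and $0<t<1/2$.

The exact condition for boundedness is as follows.

**Theorem 3.6.** *Under the assumptions of Theorem 3.3, a multiplier in $L_\infty([0,T],\mathbb R^m)$ exists if and only if there is $C\ge0$ such that, for a.e. $t$ and all $x\in\mathbb R^n$,*
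$$f(t,\hat x(t))-f(t,x)\le C\max\big(\{0\}\cup\{g_i(t,x):i\in A(t)\}\big). \tag{3.3}$$

**Proof.** A multiplier has $\hat u_i(t)=0$ for $i\notin A(t)$. If it is essentially bounded, conditions 1–3 give (3.3) with $C=\operatorname{ess\,sup}\sum_i\hat u_i$.

Conversely, fix a $t$ at which (3.3) holds, and put $F=f(t,\cdot)-f(t,\hat x(t))$. The maximum of the convex functions $F$ and $F+Cg_i(t,\cdot)$, $i\in A(t)$, is nonnegative. By the Fan–Glicksberg–Hoffman theorem,
$$F+C\sum_{i\in A(t)}\lambda_ig_i(t,\cdot)\ge0$$
for some $\lambda_i\ge0$ with $\sum_i\lambda_i\le1$. Set $\lambda_i=0$ for $i\notin A(t)$. Then $C\lambda\in M(t)$, so the multiplier of Theorem 3.3 satisfies $\|\hat u(t)\|\le C+1$ a.e. $\square$

In Example 3.5, regularity is supplied by $g_2$, which is inactive and cannot carry a multiplier. This suggests requiring regularity of the pointwise active system
$$(\mathrm S_A)\qquad \phi_l(t,x)=\langle a_l(t),x-\hat x(t)\rangle,\qquad l\in\{0\}\cup A(t).$$
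Part (a) below is this repair. Part (b) is a uniform condition of Mangasarian–Fromovitz type; compare [6].

**Corollary 3.7.** *Under the assumptions of Theorem 3.3, a multiplier in $L_\infty$ exists if, for some choice of the subgradients, one of the following holds:*

*(a) the system $(\mathrm S_A)$ is regular in the sense of Definition 3.4;*

*(b) there is $\beta>0$ such that, for a.e. $t$, some unit vector $h$ satisfies $\langle q_i(t),h\rangle\ge\beta$ for all $i\in A(t)$.*

**Proof.** Put $K=2L(\|\hat x\|_\infty+1)$. The subgradient inequality on the unit ball about $\hat x(t)$ gives $\|p(t)\|\le K$ a.e. Fix $t$ outside the exceptional null sets and drop it from the notation.

(a) Let $\Phi(h)=\max_{l\in\{0\}\cup A}\langle a_l,h\rangle$. By (3.1), $\Phi\ge0$. Let $c$ be the minimum of $\Phi$ on the unit sphere, attained at $h$. Regularity at $x=\hat x+sh$, for large $s$, gives a unit vector $e$ with $\langle a_l,e\rangle\ge\alpha$ whenever $\langle a_l,h\rangle=c$. For small $\varepsilon>0$ it follows that
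$$c(1-\varepsilon)\le c\|h-\varepsilon e\|\le\Phi(h-\varepsilon e)\le c-\alpha\varepsilon .$$
Hence $c\ge\alpha$.

It suffices to check (3.3) when $f(x)<f(\hat x)$. Put $d=x-\hat x$. Then $\langle p,d\rangle<0$, while $\Phi(-d)\ge\alpha\|d\|$. So some $i\in A$ satisfies $g_i(x)\ge\langle q_i,d\rangle\ge\alpha\|d\|$, and
$$f(\hat x)-f(x)\le K\|d\|\le(K/\alpha)\,g_i(x).$$
Theorem 3.6 applies with $C=K/\alpha$.

(b) Taking the inner product of (3.2) with $h$ gives $\beta\sum_iu_i\le K$. Thus $\operatorname{dist}(0,M(t))\le K/\beta$ a.e., and the multiplier of Theorem 3.3 is essentially bounded. $\square$
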